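\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmH}{\mathbf{H}}
\newcommand{\rmI}{\mathbf{I}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\title{The Contracting Optimal Brain Surgeon:\\ Global Convergence with Optimally Sparse Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order pruning methods use curvature to search for a sparse model while evaluating the loss only at sparse points. For the Iterative Optimal Brain Surgeon (I-OBS), \citet{wu2024} proved that $k$-sparse iterates converge quadratically to a $k^*$-sparse minimizer from a sufficiently close start, and asked for a global guarantee in which every step stays sparse. We give such a guarantee and determine, up to absolute constants, how many nonzeros it requires. Let $\chi=MR/\mu$, where $\mu$ is the strong convexity constant, $M$ is the restricted Lipschitz constant of the Hessian, and $R$ is the initial distance. The original guarantee needs $\chi=O(1)$. For every $\chi$, our method reaches error $\epsilon$ in $O(\sqrt\chi+\log\log\frac1\epsilon)$ steps. It needs $k=O(k^*(1+\sqrt\chi))$ with exact mask selection, and $k=O(k^*(1+\chi))$ with steps that run in polynomial time. No first-order smoothness is assumed. We prove that the first sparsity bound is optimal for all methods that make subexponentially many sparse queries, and that the second is optimal for all polynomial-time methods with sparse queries unless $\mathrm{P}=\mathrm{NP}$.
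\end{abstract}

\section{Introduction}

Sparse models are cheaper to store and to evaluate than dense ones, and many successful ways of finding them descend from the Optimal Brain Surgeon (OBS) \citep{lecun1990,hassibi1992}. OBS decides which weights to remove by minimizing a quadratic model of the loss. \citet{wu2024} turned this rule into an iterative algorithm, I-OBS, which minimizes the current second-order Taylor model over $k$-sparse vectors.

Their main theorem concerns a $\mu$-strongly convex loss with a $k^*$-sparse minimizer $\theta^*$, restricted first-order smoothness $L$ and restricted second-order smoothness $M$. It states that
\begin{equation}\label{eq:old}
\|\theta_{t+1}-\theta^*\|\le\Big(1+\sqrt{\tfrac{L}{\mu}\tfrac{d-k^*}{d-k}}\Big)\frac{M}{2\mu}\|\theta_t-\theta^*\|^2 .
\end{equation}
Write $\kappa=L/\mu$ and $\chi=MR/\mu$, where $R$ bounds the initial distance to $\theta^*$. Then \eqref{eq:old} guarantees progress only for $\chi=O(\kappa^{-1/2})$. Their companion bound for a Top-$k$ variant requires $\chi=O(1)$, however large $k$ is.

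\citet[Section 5]{wu2024} leave open how to obtain a global rate while keeping each step sparse. We resolve this question in a quantitative form: we find how large $k/k^*$ has to be in order to converge from a given distance.

{\bf Contributions.} We introduce Contracting I-OBS, which, like I-OBS, has a practical and a theoretical option. We prove that each option is optimal in its class. Table~\ref{tab} summarizes the following results.
\begin{itemize}
\item The method converges from any distance in $O(\sqrt\chi+\log\log\frac1\epsilon)$ steps, provided $k/k^*\gtrsim\sqrt\chi$ for the theoretical option, or $k/k^*\gtrsim\chi$ for the polynomial-time option (Theorem~\ref{thm:main}). It uses a subset of the assumptions behind \eqref{eq:old}. Its final quadratic rate has constant $M/\mu$, which never exceeds the constant in \eqref{eq:old}.
\item If $k/k^*$ is below a constant times $\sqrt\chi$, every method that queries only $k$-sparse points needs $\exp(\Omega((k^*)^2/k))$ queries just to halve the initial distance (Theorem~\ref{thm:query}).
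\item For every integer ratio $k/k^*$, halving the distance is already NP-hard at some $\chi=O(k/k^*)$ (Theorem~\ref{thm:np}). Thus exact mask selection gives a quadratic saving in the sparsity ratio that no efficient heuristic can match, unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Admissible initial distance in units of $\mu/M$, up to absolute constants.}\label{tab}
\smallskip
\begin{tabular}{lccl}
\toprule
Method & Polynomial time & Distance & Matching lower bound\\
\midrule
I-OBS \citep{wu2024} & no & $\kappa^{-1/2}$ & \\
Top$k$-I-OBS \citep{wu2024} & yes & $1$ & \\
Contracting I-OBS, Option 1 & yes & $k/k^*$ & Theorem~\ref{thm:np} ($\mathrm P\ne\mathrm{NP}$)\\
Contracting I-OBS, Option 2 & no & $(k/k^*)^2$ & Theorem~\ref{thm:query} (unconditional)\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

{\bf Sparse recovery.} Global guarantees for first-order methods are governed by the restricted condition number $\kappa$. Iterative hard thresholding works with $k=O(\kappa^2k^*)$ \citep{jain2014}. Other thresholding rules, or adaptive regularization, work with $k=O(\kappa k^*)$ \citep{liu2020,axiotis2021}. \citet{lin2026} show, under a Small-Set Expansion hypothesis, that no smaller power of $\kappa$ is achievable in polynomial time for sparse least squares. Among second-order methods, Newton Hard-Thresholding Pursuit \citep{zhou2021} and the subspace cubic method of \citet{xia2026} converge globally to stationary points, which need not be global minimizers.

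{\bf Globalizing Newton's method.} In the absence of sparsity constraints, cubic regularization gives global rates \citep{nesterov2006}. Our algorithm is closest to the contracting-domain Newton method of \citet{doikov2020} for convex feasible sets. The contraction step, its $O(1/t^2)$ analysis and the complexity factor $\sqrt\chi$ come from that work. Controlling sparsity by adding one atom per step is familiar from Frank--Wolfe methods \citep{jaggi2011}. The observation that a Newton subproblem need only be solved as well as $\theta^*$ solves it appears in \citet{garber2025}.

{\bf Further comparison.} Given these ideas, the analysis of our theoretical option is short. The main new work is in the polynomial-time option, which must control Taylor models at dense points where no smoothness is assumed, and in the two lower bounds. For the former we use the sparse representation of a polytope of \citet{cai2014}. The query bound hides a minimizer behind a quadratic, in the tradition of \citet{nemirovski1983}; that quadratic is essentially the simplex example in \citet{jaggi2011}. The hardness proof borrows the encoding of Smooth Label Cover as a subspace, and the Berry--Esseen test, from \citet{guruswami2012} and \citet{briet2015}. Our addition is a convex function with a slowly varying Hessian that conceals its minimizer in that subspace. We are not aware of earlier lower bounds on the sparsity of iterates in terms of $\chi$.

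\section{Derivation and convergence of Contracting I-OBS}

We first fix the setting, then derive the method and state its guarantee.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. A vector is $k$-sparse if $\|x\|_0=|\supp x|\le k$. The operator $T_k$ keeps $k$ entries of largest magnitude, with ties broken arbitrarily, so $T_k(x)$ is a nearest $k$-sparse vector to $x$. The restriction of $x$ to the complement of $Q\subseteq[d]$ is $x_{Q^c}$. We put $\rmH(x)=\nabla^2f(x)$ and denote the Taylor model at $x$ by
\[
\phi_x(u)=f(x)+\langle\nabla f(x),u-x\rangle+\tfrac12(u-x)^\top\rmH(x)(u-x).
\]

\subsection{Problem Setup and Assumptions}
Let $f\colon\R^d\to\R$ be twice differentiable and let $1\le k^*\le k\le d$. The goal is to minimize $f$ over $k$-sparse vectors, evaluating $f$ and its derivatives only at such vectors.

\begin{assumption}[Sparse solution]\label{a1}
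$f$ has a $k^*$-sparse global minimizer $\theta^*$. We write $f^*=f(\theta^*)$.
\end{assumption}
\begin{assumption}[Strong convexity]\label{a2}
$\rmH(x)\succeq\mu\rmI$ for all $x$, where $\mu>0$.
\end{assumption}
\begin{assumption}[Restricted second-order smoothness]\label{a3}
There is $M>0$ such that $\|\rmH(x)-\rmH(x')\|\le M\|x-x'\|$ whenever $\|x\|_0+\|x'\|_0\le2k+k^*$.
\end{assumption}

These are the assumptions of \citet{wu2024} with first-order smoothness removed. We are given a $k$-sparse $\theta_0$ and a bound $R\ge\|\theta_0-\theta^*\|$, and we set $\chi=MR/\mu$.

\subsection{I-OBS as a Local Method}
The two versions of I-OBS map a $k$-sparse point $z$ to
\begin{equation}\label{eq:local}
z^+=T_k\big(z-\rmH(z)^{-1}\nabla f(z)\big)\quad\text{(Option 1)},\qquad
z^+\in\argmin_{\|u\|_0\le k}\phi_z(u)\quad\text{(Option 2)}.
\end{equation}
These updates form the last phase of our method. The next lemma removes $L$ and $d$ from \eqref{eq:old}. For Option 1 it is already contained in \citet[Lemma 3]{wu2024}.

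\begin{lemma}\label{lem:local}
Under Assumptions~\ref{a1}--\ref{a3}, both updates in \eqref{eq:local} satisfy $\|z^+-\theta^*\|\le\frac M\mu\|z-\theta^*\|^2$.
\end{lemma}
The proof is in Appendix~\ref{app:local}.

\subsection{Contracting I-OBS: Trading Sparsity for Distance}
Far from $\theta^*$, a Taylor model can be trusted for only a fraction $\gamma$ of the way. We therefore choose a bounded set $\cC\ni\theta^*$ and minimize the model over $(1-\gamma)u+\gamma\cC$, where $u$ is the current point. If $\cC$ consists of $k^*$-sparse vectors, this is an OBS mask selection problem with a trust region, and each step adds at most $k^*$ nonzeros. Once the distance has been halved, we restart from a $k^*$-sparse point. This is Option 2 of Algorithm~\ref{alg}.

Option 1 avoids the search over masks by relaxing $\cC$ to a convex set. Now $u$ may be dense, so we keep it as an auxiliary vector and build the model at a pruned copy $x$ of $u$.

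\begin{algorithm}[ht]
\caption{Contracting I-OBS}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\theta_0$, $R$, $k^*$, $k$, $\mu$, $M$. Set $z=\theta_0$ and $r=R$.
\WHILE{$r>\mu/(2M)$}
\STATE Set $x_0=u_0=T_{k^*}(z)$, $Q=\supp u_0$ and $D=2r$
\STATE {\it Option 1 (practical):} $N=\lceil162\sqrt{Mr/\mu}\,\rceil$, \ $\cC=\{v:\|v-z\|\le r,\ \|v_{Q^c}\|_1\le D\sqrt{k^*}\}$
\STATE {\it Option 2 (theoretical):} $N=\lceil24\sqrt{Mr/\mu}\,\rceil$, \ $\cC=\{v:\|v-z\|\le r,\ \|v\|_0\le k^*\}$
\FOR{$t=0,\dots,N-1$}
\STATE Evaluate $\nabla f(x_t)$ and $\rmH(x_t)$, and set $\gamma_t=3/(t+3)$
\STATE Choose $u_{t+1}$ to minimize $\phi_{x_t}$ over $(1-\gamma_t)u_t+\gamma_t\cC$\\ (in Option 1, an additive error $\frac12M\gamma_t^3D^3$ in the value is allowed)
\STATE {\it Option 1:} $x_{t+1}=T_{(N^2+1)k^*}(u_{t+1})$; \quad {\it Option 2:} $x_{t+1}=u_{t+1}$
\ENDFOR
\STATE Set $z\gets x_N$ and $r\gets r/2$
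\ENDWHILE
\STATE Repeat $z\gets z^+$, using the corresponding option in \eqref{eq:local}
\end{algorithmic}
\end{algorithm}

We call one pass through the while loop an \emph{epoch}. In Option 1, the set $\cC$ contains the ball of radius $r/\sqrt d$ about $u_0+(z-u_0)/\sqrt d$. Hence the ellipsoid method solves each subproblem to the stated tolerance in polynomial time.

Assumption~\ref{a3} gives no comparison between $\phi_x(u)$ and $f(u)$ at a dense point $u$. Nor is $f(x)$ a usable measure of progress, since without a bound on the Hessian, pruning can increase the loss arbitrarily. We use the model value $\phi_x(u)$ itself. The following lemma, proved in Appendix~\ref{app:dense}, shows that it behaves like a strongly convex function along the segment to $\theta^*$, with errors that do not involve the size of the Hessian.

\begin{lemma}\label{lem:dense}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $u,x\in\R^d$, and let $0<\delta\le D$ with $\|u-\theta^*\|\le D$. Suppose that $u=\E X$, where the random vector $X$ takes finitely many values and always satisfies
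\[
\|X-x\|\le\delta,\qquad|\supp X\cup\supp x\cup\supp\theta^*|\le k.
\]
Then, for every $\gamma\in[\delta/D,1]$,
\begin{align}
\phi_x(u)-f^*&\ge\tfrac\mu2\|u-\theta^*\|^2-2MD\delta^2,\label{eq:growth}\\
\phi_x\big((1-\gamma)u+\gamma\theta^*\big)-f^*&\le(1-\gamma)\big(\phi_x(u)-f^*\big)+3M\gamma^3D^3.\label{eq:descent}
\end{align}
\end{lemma}

\subsection{Global convergence of Contracting I-OBS}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose that either $\chi\le\frac12$, or
\begin{equation}\label{eq:budget}
k\ge54000\,\chi\,k^*\quad\text{(Option 1)},\qquad k\ge26\sqrt\chi\,k^*\quad\text{(Option 2)}.
\end{equation}
Then all points $x_t$ and $z$ in Algorithm~\ref{alg} are $k$-sparse. The epochs take $O(\sqrt\chi)$ steps in total and end with $\|z-\theta^*\|\le\mu/(2M)$. Every later step satisfies
\[
\|z^+-\theta^*\|\le\frac M\mu\|z-\theta^*\|^2 .
\]
In particular, for $0<\epsilon\le\mu/(2M)$, the error is at most $\epsilon$ after
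\[
O(\sqrt\chi)+\Big\lceil\log_2\log_2\frac{\mu}{M\epsilon}\Big\rceil
\]
evaluations of the gradient and Hessian. The implied constant is absolute.
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
The point $(1-\gamma_t)u_t+\gamma_t\theta^*$ is feasible at step $t$. Comparing with it shows that $F_t=\phi_{x_t}(u_t)-f^*$ obeys $F_{t+1}\le(1-\gamma_t)F_t+O(M\gamma_t^3D^3)$. Hence $F_N=O(MD^3/N^2)$, and $N\approx\sqrt{Mr/\mu}$ steps halve the distance. Option 2 uses $Nk^*$ coordinates in that time. In Option 1 the recursion comes from Lemma~\ref{lem:dense} and requires a pruning error of at most $D/N$, which costs $O(N^2k^*)$ coordinates.
\end{proof}

{\bf Discussion and Implications.} The case $\chi\le\frac12$ holds for every $k\ge k^*$ and contains the initialization region stated with \eqref{eq:old} in \citet{wu2024}. Beyond it, the admissible distance grows linearly or quadratically in $k/k^*$. The theorem also covers losses for which guarantees based on $\kappa$ are vacuous. Indeed, adding a convex quadratic minimized at $\theta^*$ preserves $\mu$, $M$ and $R$, while it can make $\kappa k^*$ exceed $d$.

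\section{Lower Bounds}

A \emph{$k$-sparse method} is a possibly randomized algorithm that knows $d,k^*,k,\mu,M,R$ and adaptively queries $f$, $\nabla f$ and the full Hessian at $k$-sparse points. Its internal state and its output $\hat\theta$ may be dense. We take $\theta_0=0$ and say that the method \emph{succeeds} if $\|\hat\theta-\theta^*\|\le R/2$. All hard instances below have globally bounded and globally Lipschitz Hessians, so they also satisfy every assumption of \citet{wu2024}.

\subsection{Optimality of the Theoretical Option}

\begin{theorem}\label{thm:query}
Let $1\le k^*\le k\le d/3$, and let $\mu,M,R>0$ satisfy $\chi\ge18000\,(k/k^*)^2$. There is a distribution on functions satisfying Assumptions~\ref{a1}--\ref{a3} and $\|\theta^*\|=R$, under which every $k$-sparse method making at most $T$ queries succeeds with probability at most
\[
(T+1)\exp\Big(-\frac{(k^*)^2}{768\,k}\Big).
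\]
These functions also satisfy $\rmH(x)\preceq330(k/k^*)\mu\rmI$ for all $x$.
\end{theorem}

\begin{proof}[Proof sketch]
Draw $\theta^*$ at random and let $c=\E\theta^*$, scaled so that $\|\theta^*-c\|=1$. We modify $\frac12\|x-c\|^2$ inside a ball so that its minimizer moves to $\theta^*$. The point $c$ lies at depth $\varepsilon\approx k^*/k$ in this ball, yet any fixed $k$-sparse point lies outside it with high probability. The modification has $\mu\approx\varepsilon$ and $M\approx1/\varepsilon$. See Appendix~\ref{app:query}.
\end{proof}

For a fixed ratio $k/k^*$, the required number of queries is exponential in $k^*$. The last assertion of the theorem gives a bound in both parameters. A ratio $k/k^*$ of order $\min\{\kappa,1+\sqrt\chi\}$ is necessary in the worst case, and it is sufficient by the better of \citet{liu2020} and Option 2.

\subsection{Optimality of the Practical Option}
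In the next theorem, queries and outputs are rational, and the oracle truncates its answers to as many binary digits as the method requests.

\begin{theorem}\label{thm:np}
There is an absolute constant $C$ such that, for every integer $\nu\ge1$, there are $\mu,M,R>0$ with $\chi\le C\nu$ and the following property. Suppose that a deterministic $k$-sparse method runs in time polynomial in $d$ and succeeds whenever $k=\nu k^*$, Assumptions~\ref{a1}--\ref{a3} hold and $\|\theta^*\|\le R$. Then $\mathrm P=\mathrm{NP}$. If a randomized method does so with probability at least $2/3$, then $\mathrm{RP}=\mathrm{NP}$.
\end{theorem}

\begin{proof}[Proof sketch]
We encode Smooth Label Cover by an affine space $V$ in which a satisfying assignment gives a $k^*$-sparse point $\theta^*$. Any $k$-sparse point of bounded norm that is close to $V$, or correlated with the assignment, certifies that the instance is not a NO instance. We construct $f$ so that, at all other $k$-sparse points, it agrees with an explicit function that does not depend on the assignment. The construction has $M=O(1)$, $R\approx\sqrt\nu$ and $\mu\approx1/R$. See Appendix~\ref{app:np}.
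\end{proof}

\section{Limitations and Future Work}
Our results are theoretical, and we have not optimized the constants; the one for Option 1 is large. The algorithm needs $k^*$, $R$, $\mu$ and $M$, or valid bounds on them, and Option 1 carries a dense auxiliary vector between steps. As in \citet{wu2024}, the loss is strongly convex and its unconstrained minimizer is sparse, which is not the case for neural networks. The lower bounds are tight for each fixed ratio $k/k^*$ as $k^*$ grows, and Theorem~\ref{thm:query} gives no information when $k\gtrsim(k^*)^2$. Finally, our optimality claims concern sparsity. We do not claim that $O(\sqrt\chi)$ steps are necessary, and it would be interesting to accelerate the method within the same sparsity budget.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $g=\nabla\phi_z(\theta^*)$. Since $\nabla f(\theta^*)=0$, Lemma~\ref{lem:taylor} gives $\|g\|\le\frac M2\|z-\theta^*\|^2$. It suffices to show that $\|z^+-\theta^*\|\le2\|g\|/\mu$.

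In Option 1, the Newton point is $y=\theta^*-\rmH(z)^{-1}g$. As $\|T_k(y)-y\|\le\|\theta^*-y\|$, we get $\|z^+-\theta^*\|\le2\|y-\theta^*\|\le2\|g\|/\mu$. In Option 2, the point $\theta^*$ is feasible, so
\[
0\ge\phi_z(z^+)-\phi_z(\theta^*)\ge-\|g\|\|z^+-\theta^*\|+\tfrac\mu2\|z^+-\theta^*\|^2,
\]
which gives the same bound. \qed

\subsection{Proof of Lemma~\ref{lem:dense}}\label{app:dense}
Put $w=u-\theta^*$ and $\xi=X-u$. Then $\E\xi=0$, $\E\|\xi\|^2\le\E\|X-x\|^2\le\delta^2$ and $\|u-x\|\le\delta$. For $\tau\in[0,1]$, the points
\[
X_\tau=\theta^*+\tau(X-\theta^*),\qquad \bar x_\tau=\theta^*+\tau(x-\theta^*)
\]
are $k$-sparse, as are all points of the segment $[x,X]$. They satisfy $\|X_\tau-\bar x_\tau\|\le\tau\delta$ and $\|X_\tau-x\|\le\tau\delta+(1-\tau)(D+\delta)$. Since $\bar x_\tau$ is not random, Assumption~\ref{a3} yields
\begin{align}
\|\E[\rmH(X_\tau)\xi]\|=\big\|\E[(\rmH(X_\tau)-\rmH(\bar x_\tau))\xi]\big\|&\le M\tau\delta^2,\label{eq:cancel}\\
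\|\rmH(X_\tau)-\rmH(x)\|&\le M\big(\delta+(1-\tau)D\big).\label{eq:far}
\end{align}
Define $\Phi$ on $[0,1]$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(\tau)=\E[w^\top\rmH(X_\tau)w]$. Since $\Phi''\ge\mu\|w\|^2$,
\begin{equation}\label{eq:Phi}
\Phi(1)\ge\tfrac\mu2\|w\|^2,\qquad\Phi(1-\gamma)\le(1-\gamma)\Phi(1).
\end{equation}
We estimate the discrepancy $e(\tau)=\phi_x(\theta^*+\tau w)-f^*-\Phi(\tau)$ near $\tau=1$.

\emph{Value.} We have $\E\phi_x(X)=\phi_x(u)+\frac12\E[\xi^\top\rmH(x)\xi]$. Also, as $\nabla f(\theta^*)=0$,
\[
f(X)-f^*=\int_0^1(1-\tau)(w+\xi)^\top\rmH(X_\tau)(w+\xi)\,d\tau .
\]
Combining these identities with $\Phi(1)=\int_0^1(1-\tau)\Phi''(\tau)\,d\tau$ gives
\[
e(1)=\E[\phi_x(X)-f(X)]+\int_0^1(1-\tau)\Big(2w^\top\E[\rmH(X_\tau)\xi]+\E\big[\xi^\top(\rmH(X_\tau)-\rmH(x))\xi\big]\Big)d\tau .
\]
By Lemma~\ref{lem:taylor}, \eqref{eq:cancel} and \eqref{eq:far},
\[
|e(1)|\le M\delta^2\Big(\frac\delta6+\frac D3+\frac\delta2+\frac D3\Big)\le\frac43MD\delta^2 .
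\]
Together with \eqref{eq:Phi}, this proves \eqref{eq:growth}.

\emph{Derivatives.} We have $\nabla\phi_x(u)=\E\nabla\phi_x(X)$ and $\nabla f(X)=\int_0^1\rmH(X_\tau)(w+\xi)\,d\tau$. Therefore
\[
e'(1)=w^\top\E[\nabla\phi_x(X)-\nabla f(X)]+\int_0^1w^\top\E[\rmH(X_\tau)\xi]\,d\tau .
\]
Each term is at most $\frac12MD\delta^2$ in magnitude, so $|e'(1)|\le MD\delta^2$. Moreover, \eqref{eq:far} gives $|e''(1-s)|\le MD^2(\delta+sD)$ for $s\in[0,1]$.

\emph{Conclusion.} By \eqref{eq:Phi}, the left side of \eqref{eq:descent} exceeds $(1-\gamma)(\phi_x(u)-f^*)$ by at most
\begin{align*}
e(1-\gamma)-(1-\gamma)e(1)&=\gamma e(1)-\gamma e'(1)+\int_0^\gamma(\gamma-s)e''(1-s)\,ds\\
&\le\tfrac73\gamma MD\delta^2+MD^2\big(\tfrac12\gamma^2\delta+\tfrac16\gamma^3D\big).
\end{align*}
Since $\delta\le\gamma D$, this is at most $3M\gamma^3D^3$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
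We show by induction that $z$ is $k$-sparse and $\|z-\theta^*\|\le r$ whenever the while condition is tested. This holds initially. Consider an epoch and put $\chi_r=Mr/\mu\in(\frac12,\chi]$.

We have $\|u_0-z\|\le\|\theta^*-z\|\le r$, and hence $\|\theta^*_{Q^c}\|_1\le\sqrt{k^*}\|\theta^*-u_0\|\le D\sqrt{k^*}$. So $u_0,\theta^*\in\cC$ in both options. All $u_t$ stay in the ball of radius $r$ about $z$. Thus $\|u_t-\theta^*\|\le D$, and every point feasible at step $t$ is within $\gamma_tD$ of $u_t$. One feasible point is $\bar u_t=(1-\gamma_t)u_t+\gamma_t\theta^*$. Let $F_t=\phi_{x_t}(u_t)-f^*$.

\paragraph{Option 2.} Here $2\le N\le26\sqrt{\chi_r}$, so $Nk^*\le k$ by \eqref{eq:budget}, and $F_t=f(u_t)-f^*$. Since $\gamma_0=1$, the point $u_t$ is $\max\{t,1\}k^*$-sparse. For $t<N$, every segment from $u_t$ to a feasible point therefore consists of $k$-sparse vectors. Applying Lemma~\ref{lem:taylor} twice,
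\[
f(u_{t+1})\le\phi_{u_t}(u_{t+1})+\tfrac M6\gamma_t^3D^3\le\phi_{u_t}(\bar u_t)+\tfrac M6\gamma_t^3D^3\le f(\bar u_t)+\tfrac M3\gamma_t^3D^3 .
\]
By convexity, $F_{t+1}\le(1-\gamma_t)F_t+\frac M3\gamma_t^3D^3$. Lemma~\ref{lem:rec} and $N^2\ge576\chi_r$ now give
\[
\tfrac\mu2\|u_N-\theta^*\|^2\le F_N\le72Mr^3/N^2\le\mu r^2/8 .
\]
Hence $\|x_N-\theta^*\|\le r/2$.

\paragraph{Option 1.} Put $m=N^2k^*$ and $\delta=D/N$. Here $N\le164\sqrt{\chi_r}$, so $2(m+k^*)\le54000\chi_rk^*\le k$. For $t<N$ we have $\gamma_t\ge3/(N+2)\ge\delta/D$.

The set $\cC$ is convex, so every $u_t$ lies in it, and $x_t=T_{m+k^*}(u_t)$ for all $t\ge0$. Apply Lemma~\ref{lem:polytope} with $\beta=D\sqrt{k^*}$. It writes $u_t=\E X$, where $X-x_t$ is $m$-sparse and has norm at most $\delta$. In particular $\|u_t-x_t\|\le\delta$. The supports of $X$, $x_t$ and $\theta^*$ cover at most $2(m+k^*)\le k$ coordinates, so Lemma~\ref{lem:dense} applies to $(u_t,x_t)$. Including the tolerance of the subproblem, \eqref{eq:descent} gives
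\begin{equation}\label{eq:step}
\phi_{x_t}(u_{t+1})-f^*\le(1-\gamma_t)F_t+\tfrac72M\gamma_t^3D^3 .
\end{equation}

Next we move the base point of the model. Let $a=\|x_{t+1}-x_t\|\le\gamma_tD+2\delta\le3\gamma_tD$. The segment $[x_t,x_{t+1}]$ consists of $k$-sparse vectors. By Lemma~\ref{lem:taylor} and Assumption~\ref{a3}, the value, gradient and Hessian of the quadratic $\phi_{x_{t+1}}-\phi_{x_t}$ at $x_{t+1}$ have norms at most $Ma^3/6$, $Ma^2/2$ and $Ma$. Therefore
\[
\phi_{x_{t+1}}(u_{t+1})-\phi_{x_t}(u_{t+1})\le M\big(\tfrac16a^3+\tfrac12a^2\delta+\tfrac12a\delta^2\big)\le\tfrac{21}2M\gamma_t^3D^3 .
\]
Adding \eqref{eq:step} yields $F_{t+1}\le(1-\gamma_t)F_t+14M\gamma_t^3D^3$. By \eqref{eq:growth} and Lemma~\ref{lem:rec},
\[
\tfrac\mu2\|u_N-\theta^*\|^2\le F_N+2MD^3/N^2\le380MD^3/N^2=3040Mr^3/N^2 .
\]
So $\|u_N-\theta^*\|\le78\sqrt{\chi_r}\,r/N$. Since $\delta=2r/N\le3\sqrt{\chi_r}\,r/N$, we obtain $\|x_N-\theta^*\|\le81\sqrt{\chi_r}\,r/N\le r/2$.

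\paragraph{Counting steps.} This completes the induction. Epoch $j=0,1,\dots$ takes at most $164\sqrt{2^{-j}\chi}$ steps, and these sum to $O(\sqrt\chi)$. When the loop ends, or at once if $\chi\le\frac12$, we have $\frac M\mu\|z-\theta^*\|\le\frac12$. By Lemma~\ref{lem:local}, this quantity is at most $2^{-2^j}$ after $j$ further steps. \qed

\subsection{Proof of Theorem~\ref{thm:query}}\label{app:query}
Rescaling the argument and the values of $f$ sets $R$ and $\mu$ to any desired values, and changes neither $\chi$ nor the condition number. Assumption~\ref{a3} is preserved when $M$ increases. It therefore suffices to construct the distribution for one triple $\mu,M,R$ with $\chi\le18000(k/k^*)^2$.

\paragraph{The minimizer.} Let $q=\lceil2k/k^*\rceil$, so that $2\le q\le3k/k^*$ and $2k\le qk^*\le d$. Take $k^*$ disjoint blocks of $q$ coordinates. Choose one coordinate in each block, uniformly and independently. Let $\theta^*$ equal $\alpha$ on the chosen coordinates and $0$ elsewhere, where $\alpha^2=q/((q-1)k^*)\le2/k^*$. Put $c=\E\theta^*$ and $v=\theta^*-c$. Then
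\[
\|v\|=1,\qquad\|c\|^2=\frac1{q-1},\qquad R:=\|\theta^*\|=\sqrt{\frac q{q-1}}\le\sqrt2 .
\]
The vector $c$ has $qk^*\ge2k$ equal nonzero entries, so
\begin{equation}\label{eq:sparsefar}
\|x-c\|^2>\frac1{2q}\qquad\text{for every $k$-sparse }x .
\end{equation}
For fixed $y\ne0$, the variable $\langle y,v\rangle$ is a sum of independent centered terms, one for each block. The term of block $B$ ranges over an interval of length at most $\sqrt2\alpha\|y_B\|$. By Hoeffding's inequality, for $\lambda>0$,
\begin{equation}\label{eq:hoeff}
\Pr[\langle y,v\rangle\ge\lambda]\le\exp\big(-k^*\lambda^2/(2\|y\|^2)\big).
\end{equation}

\paragraph{The function.} Set $\varepsilon=1/(36q)$ and $\mu=\varepsilon/(1+\varepsilon)$. Define $g$ on $[0,\infty)$ by $g'(0)=0$ and a continuous second derivative, as follows. The function $g''$ equals $(8-\mu)/3$ on $[0,\frac12]$, equals $\mu$ on $[1,2]$, equals $1$ on $[2+2\varepsilon,\infty)$, and is affine on the two remaining intervals. Then $\mu\le g''\le3$, and $g''$ is $\ell$-Lipschitz with $\ell=1/(2\varepsilon)$. Integrating,
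\[
g'(1)=2,\qquad g'(2+2\varepsilon)=2+\mu+\varepsilon(1+\mu)=2+2\varepsilon .
\]
We may thus choose the additive constant so that $g(r)=r^2/2$ for $r\ge2+2\varepsilon$. With $p=c+2v$, let
\[
f(x)=g(\|x-p\|)+2\langle v,x-p\rangle+2 .
\]
Since $\theta^*-p=-v$, we have $\nabla f(\theta^*)=-g'(1)v+2v=0$. On the open set $\|x-p\|>2+2\varepsilon$, the function $f$ coincides with $f_0(x)=\frac12\|x-c\|^2$.

For $x=p+rn$ with $r\ge0$ and $\|n\|=1$,
\[
\rmH(x)=g''(r)\,nn^\top+a(r)(\rmI-nn^\top),\qquad a(r)=\int_0^1g''(\tau r)\,d\tau .
\]
Hence $\mu\rmI\preceq\rmH\preceq3\rmI$, and $3/\mu=108q+3\le330k/k^*$. The function $a$ is $\ell$-Lipschitz, and $|g''(r)-a(r)|\le\ell r/2$. Let $x'=p+r'n'$ with $r'\ge r$ and $\|n'\|=1$, so that $r\|n-n'\|\le\|x-x'\|$. Changing first the direction and then the radius gives
\[
\|\rmH(x)-\rmH(x')\|\le\tfrac{\ell r}2\cdot2\|n-n'\|+\ell(r'-r)\le2\ell\|x-x'\| .
\]
So we may take $M=1/\varepsilon$, and then $\chi\le\sqrt2(1+\varepsilon)(36q)^2\le18000(k/k^*)^2$.

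\paragraph{Indistinguishability.} Fix a $k$-sparse $x$ and let $y=x-c$. If $\langle y,v\rangle<\|y\|^2/8$, then \eqref{eq:sparsefar} gives
\[
\|x-p\|^2=4+\|y\|^2-4\langle y,v\rangle>4+\tfrac1{4q}=4+9\varepsilon\ge(2+2\varepsilon)^2,
\]
so $f=f_0$ near $x$. By \eqref{eq:sparsefar} and \eqref{eq:hoeff}, the opposite event has probability at most $\exp(-k^*/(256q))\le\exp(-(k^*)^2/(768k))$.

Fix the random bits of the method and run it on $f_0$ for at most $T$ queries. Its queries and its output $\hat\theta$ do not depend on $\theta^*$. The run on $f$ is identical unless the exceptional event above occurs for one of these queries. Finally, let $y=\hat\theta-c$. Success of this output requires $\|y-v\|^2\le\frac12$, which forces $y\ne0$ and $\langle y,v\rangle\ge\frac12\|y\|^2+\frac14\ge\|y\|/\sqrt2$. By \eqref{eq:hoeff}, this has probability at most $e^{-k^*/4}$. A union bound over the $T+1$ events, averaged over the random bits, proves the theorem. \qed

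\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}
Let $q=8\nu$ and $\eta=1/(60q)$. We reduce from the problem in Lemma~\ref{lem:lc}, whose input is a subspace $W\subseteq(\R^n)^U$. The numbers $q$ and $n$ depend only on $\nu$. All $O(\cdot)$ constants below are absolute.

\paragraph{Step 1: an affine space.} Index the coordinates by $(u,\omega)\in U\times[q]^n$. Thus $d=|U|q^n$, and we set $k^*=d/q$ and $k=d/8=\nu k^*$. Let
\[
\alpha=\frac{60}{\sqrt d},\qquad\rho=60\sqrt{q-1},\qquad R=\lceil60\sqrt q\,\rceil\in[\rho,1.1\rho],\qquad\mu=\frac1{2R}.
\]
Let $c\in\R^d$ have all entries equal to $\alpha$. For $a=(a_u)_{u\in U}\in(\R^n)^U$, define
\[
(Ja)(u,\omega)=\alpha\sum_{i=1}^na_{u,i}\big(q\mathbf 1[\omega_i=1]-1\big).
\]
For uniform $\omega$, the variables $q\mathbf 1[\omega_i=1]-1$ are independent and centered, with variance $q-1$. Hence
\begin{equation}\label{eq:iso}
\langle Ja,Ja'\rangle=\rho^2\,\E_u\langle a_u,a'_u\rangle .
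\end{equation}
The affine space is $V=c+JW$. Every $x\in\R^d$ can be written uniquely as
\[
x=c+Ja+y,\qquad a=a(x)\in W,\quad y=y(x)\perp JW .
\]
Call $x$ a \emph{witness} if $\|x-c\|\le5\rho$ and $\E_u\|a_u\|_\infty>\eta$. By \eqref{eq:iso}, a witness has $\E_u\|a_u\|^2\le25$. So a NO instance has no witness.

We claim that
\begin{equation}\label{eq:anti}
\text{if $x$ is $k$-sparse and }\E_u\|a_u\|_\infty\le\eta,\text{ then }\|y\|>2 .
\end{equation}
By Markov's inequality, at least half of the $u$ have $\|a_u\|_\infty\le1/(16q)$. For such $u$, the variable $Y=(Ja)(u,\omega)/\alpha$ is a sum of independent centered terms $Y_i$ with $|Y_i|\le1/16$. Let $s^2$ be its variance. If $s\le\frac12$, Chebyshev's inequality gives $\Pr[|1+Y|\le0.1]\le0.25/0.81<\frac12$. If $s>\frac12$, we use the Berry--Esseen theorem: the distribution function of $Y/s$ differs from the standard normal one by at most $\sum_i\E|Y_i|^3/s^3\le1/(16s)\le\frac18$. In that case
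\[
\Pr[|1+Y|\le0.1]\le\frac{0.2}{s\sqrt{2\pi}}+\frac14<\frac12 .
\]
Thus at least $d/4$ entries of $c+Ja$ exceed $\alpha/10$ in magnitude. The vector $x$ vanishes on at least $d/8$ of them, so $\|y\|\ge\frac\alpha{10}\sqrt{d/8}>2$. This proves \eqref{eq:anti}.

\paragraph{Step 2: the perturbation.} Let $\sigma\colon\R\to\R$ vanish on $(-\infty,1]$, with $\sigma''(s)=\frac{15}{16}(s-1)^2(3-s)^2$ on $[1,3]$ and $\sigma''=0$ elsewhere. It is $C^3$, convex, nondecreasing and piecewise polynomial, and $\sigma(s)=s-2$ for $s\ge3$. Fix also a smooth $\psi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$.

Consider a YES instance with solution $a^*$, and put $\theta^*=c+Ja^*$. If $a^*_u=e_i$, then $\theta^*(u,\omega)=\alpha q\mathbf 1[\omega_i=1]$. So $\theta^*$ is $k^*$-sparse and $\|\theta^*\|=60\sqrt q\le R$. Let $v=Ja^*/\rho$, which is a unit vector. Define the following functions of $x$:
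\[
t=\langle v,x-c\rangle,\qquad w=\sqrt{1+\|y\|^2},\qquad h=\psi(\|y\|^2),\qquad b=\|x-c\|^2/\rho^2,
\]
\[
p=-ht+\big(\|y\|^2-1+h\big)\,w\,\sigma(t/w)+(1-h)\,w\,\sigma(-t/w).
\]
The function $p$ has four properties.
\begin{enumerate}
\item[(i)] If $\|y\|>2$ and $|t|<1$, then $p=0$.
\item[(ii)] If $\|y\|<1$, then $p=-t+\|y\|^2w\sigma(t/w)$. Hence $\nabla p=-v$ on $V$, and $p=-t$ near $c$.
\item[(iii)] $p$ is convex along every line with direction in $JW$.
\item[(iv)] $\|\nabla^3p\|=O(1)$ everywhere.
\end{enumerate}
Properties (i) and (ii) follow from the definition. For (iii), note that along such a line $y$ is constant and $t$ is affine, while $\|y\|^2-1+h\ge0$ and $1-h\ge0$.

For (iv), let $0\le j\le3$. Since $w$ is the Euclidean norm of $(1,y)$, we have $\|\nabla^jw\|=O(w^{1-j})$. Also $\|\nabla^j(\|y\|^2)\|=O(w^{2-j})$, and $\|\nabla^jh\|=O(w^{-j})$ because $h$ vanishes for $\|y\|\ge2$. In the region $|t|\le3w$, we have $\|\nabla^jt\|=O(w^{1-j})$. The product and chain rules then give $\|\nabla^j(t/w)\|=O(w^{-j})$, next $\|\nabla^j[\sigma(\pm t/w)]\|=O(w^{-j})$, and finally $\|\nabla^3p\|=O(1)$. Outside that region,
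\[
p=\begin{cases}(\|y\|^2-1)\,t-2w(\|y\|^2-1+h),&t>3w,\\ -t-2w(1-h),&t<-3w.\end{cases}
\]
The cubic polynomial $(\|y\|^2-1)t$ has third derivative $O(1)$, and the terms containing $w$ are covered by the bounds above. This proves (iv).

Integrating (iv) from $c$ and using (ii), we find $\|\nabla^jp\|=O(\rho^{3-j})$ for $\|x-c\|\le4\rho$. The cutoff $\psi(b/4)$ vanishes outside this ball, and its $j$-th derivative is $O(\rho^{-j})$. So there is an absolute integer $A\ge1$ such that $g=\psi(b/4)\,p$ satisfies
\begin{equation}\label{eq:g}
\|\nabla^2g\|\le A\rho,\qquad\|\nabla^3g\|\le A\qquad\text{on }\R^d .
\end{equation}

\paragraph{Step 3: the objective.} With $\Lambda=3A^2\rho^3$, set
\[
f_0=\frac1{2\rho}\|x-c\|^2+\frac\Lambda2\|y\|^2+A\rho^3\sigma(b),\qquad f=f_0+g .
\]
The function $f_0$ does not involve $a^*$ and is defined for every instance. We verify the assumptions for $f$ in a YES instance.

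The map $z\mapsto\sigma(\|z\|^2)$ is quadratic for $\|z\|^2\ge3$, so its third derivative is $O(1)$ everywhere. By scaling, the same holds for $\rho^3\sigma(b)$. With \eqref{eq:g}, this shows that $\nabla^2f$ is globally $M$-Lipschitz for an absolute integer $M$. Therefore $\chi=2MR^2=O(\nu)$. The Hessian itself is bounded in terms of $\nu$ alone.

For strong convexity there are two cases. Where $b>3$, the last term of $f_0$ has Hessian $2A\rho\rmI$, so \eqref{eq:g} gives $\nabla^2f\succeq\rmI/\rho$. Where $b<4$, we have $g=p$. Split a direction as $\xi=\xi_1+\xi_2$ with $\xi_1\in JW$ and $\xi_2\perp JW$. By (iii) and \eqref{eq:g},
\[
\xi^\top\nabla^2g\,\xi\ge-2A\rho\|\xi_1\|\|\xi_2\|-A\rho\|\xi_2\|^2\ge-\frac1{2\rho}\|\xi_1\|^2-\Lambda\|\xi_2\|^2 .
\]
Since $\sigma(b)$ is convex, $\xi^\top\nabla^2f_0\,\xi\ge\|\xi\|^2/\rho+\Lambda\|\xi_2\|^2$. In both cases $\nabla^2f\succeq\rmI/(2\rho)\succeq\mu\rmI$.

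At $\theta^*$ we have $y=0$ and $b=1$. Thus $\nabla f_0(\theta^*)=(\theta^*-c)/\rho=v$, while $\nabla g(\theta^*)=-v$ by (ii). So $\theta^*$ is the global minimizer of $f$.

\paragraph{Step 4: the reduction.} Run the method, within its polynomial time bound, answering its queries with $f_0$. Accept if some query or the output is a witness. The oracle answers and the witness test require only linear algebra, evaluation of fixed piecewise polynomials, and comparisons in $\mathbb Q(\sqrt d,\sqrt{q-1})$. They therefore take polynomial time. A NO instance is never accepted.

In a YES instance, \eqref{eq:iso} gives
\begin{equation}\label{eq:t}
|t|=\rho\,|\E_u\langle a^*_u,a_u\rangle|\le\rho\,\E_u\|a_u\|_\infty .
\end{equation}
Let $x$ be $k$-sparse and not a witness. If $\|x-c\|>5\rho$, the cutoff vanishes near $x$. Otherwise $\E_u\|a_u\|_\infty\le\eta$, so $\|y\|>2$ by \eqref{eq:anti} and $|t|\le\rho\eta<1$ by \eqref{eq:t}, and (i) applies. In either case $f=f_0$ near $x$.

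Consequently, if no query is a witness, the simulated run is the true run on $f$ with the same random bits. When that run succeeds, $\|\hat\theta-\theta^*\|\le0.55\rho$. Then $\|\hat\theta-c\|\le1.55\rho$ and $t(\hat\theta)\ge0.45\rho$, so $\hat\theta$ is a witness by \eqref{eq:t}. A YES instance is thus accepted with probability at least the success probability of the method. This proves both assertions. \qed

\section{Technical Lemmas}

\begin{lemma}[Restricted Taylor bounds]\label{lem:taylor}
Let Assumption~\ref{a3} hold. If $x$ is $k$-sparse and every point of $[x,x']$ is $(k+k^*)$-sparse, then
\[
\|\nabla f(x')-\nabla\phi_x(x')\|\le\tfrac M2\|x'-x\|^2,\qquad|f(x')-\phi_x(x')|\le\tfrac M6\|x'-x\|^3 .
\]
\end{lemma}
\begin{proof}
The function $f-\phi_x$ and its gradient vanish at $x$. By Assumption~\ref{a3}, its Hessian at $x+\tau(x'-x)$ has norm at most $M\tau\|x'-x\|$ for $\tau\in[0,1]$. Integrate once and twice along the segment.
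\end{proof}

\begin{lemma}\label{lem:rec}
Let $B\ge0$ and $\gamma_t=3/(t+3)$. If real numbers $F_t$ satisfy $F_{t+1}\le(1-\gamma_t)F_t+B\gamma_t^3$ for $0\le t<N$, where $N\ge1$, then $F_N\le27B/N^2$.
\end{lemma}
\begin{proof}
Let $A_t=t(t+1)(t+2)$. Multiplying by $A_{t+1}$ gives $A_{t+1}F_{t+1}\le A_tF_t+27B$. Sum over $t$, and use $A_0=0$ and $A_N\ge N^3$.
\end{proof}

\begin{lemma}[Sparse representation, after \citealp{cai2014}]\label{lem:polytope}
Let $|Q|\le k^*$ and $\|u_{Q^c}\|_1\le\beta$, and let $m$ be an integer with $1\le m\le d-k^*$. Then $u-T_{m+k^*}(u)$ is a convex combination of $m$-sparse vectors of norm at most $\beta/\sqrt m$.
\end{lemma}
\begin{proof}
Let $e=u-T_{m+k^*}(u)$. The kept entries are the largest ones, and at least $m$ of them lie outside $Q$. Hence $\|e\|_1\le\beta$ and $\|e\|_\infty\le\beta/m$. On the polytope defined by these two inequalities, a linear functional is maximized by placing $\pm\beta/m$ on its $m$ largest coefficients in magnitude. So the polytope is the convex hull of such vectors, and each has norm $\beta/\sqrt m$.
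\end{proof}

The last lemma rests on the following published result \citep{guruswami2012}, which we state as in \citet[Theorem 2.1 of the arXiv version]{briet2015}. A Smooth Label Cover instance is a regular graph $(U,E)$ with a map $\pi_{e,u}\colon[n]\to[n']$ for each edge $e$ and endpoint $u$. A labeling $\lambda\colon U\to[n]$ satisfies $e=\{u,u'\}$ if $\pi_{e,u}(\lambda(u))=\pi_{e,u'}(\lambda(u'))$.

\medskip\noindent{\bf Hardness of Smooth Label Cover.} \emph{For all $\zeta,\gamma>0$ there are integers $n,n'$ depending on $\zeta,\gamma$, and $\Delta$ depending only on $\zeta$, such that the following holds. Consider instances in which every $\pi_{e,u}$ is at most $\Delta$-to-one, and $\Pr_{e\ni u}[\pi_{e,u}(i)=\pi_{e,u}(i')]\le\gamma$ for all $u$ and $i\ne i'$. It is NP-hard to distinguish such instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a $\zeta$ fraction.}

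\begin{lemma}\label{lem:lc}
For every $\eta\in(0,1)$ there is $n$ such that, given a finite set $U$ and a subspace $W\subseteq(\R^n)^U$ specified by rational equations, it is NP-hard to distinguish the following cases, where $u$ is uniform in $U$.
\begin{itemize}
\item YES: there is $a^*\in W$ such that every $a^*_u$ is a standard basis vector.
\item NO: there is no $a\in W$ with $\E_u\|a_u\|^2\le25$ and $\E_u\|a_u\|_\infty>\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
We follow the decoding argument of \citet[Section 3]{briet2015}. Choose, in this order,
\[
p=\frac{\eta^2}{100},\quad B=\frac{200}p,\quad\zeta=\frac p2\Big(\frac{\eta^2}{16B}\Big)^2,\quad\Delta=\Delta(\zeta),\quad K=\frac{64B\Delta^2}{\eta^2},\quad\gamma=\frac p{8K^2}.
\]
Given a Smooth Label Cover instance, let $W$ consist of all $a$ such that
\begin{equation}\label{eq:W}
\sum_{i\in\pi_{e,u}^{-1}(j)}a_{u,i}=\sum_{i\in\pi_{e,u'}^{-1}(j)}a_{u',i}\qquad\text{for all }e=\{u,u'\}\in E,\ j\in[n'] .
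\end{equation}
A labeling $\lambda$ that satisfies all edges gives the YES case, with $a^*_u=e_{\lambda(u)}$.

Now suppose that $a\in W$ has $\E_u\|a_u\|^2\le25$ and $\E_u\|a_u\|_\infty>\eta$. Draw a uniform oriented edge $e=(u,u')$; each endpoint is uniform by regularity. By Cauchy--Schwarz, $\eta/2\le5\Pr[\|a_u\|_\infty\ge\eta/2]^{1/2}$, so this probability is at least $p$.

Let $S_u=\{i:|a_{u,i}|\ge\eta/(8\Delta)\}$. By Markov's inequality, $\|a_u\|^2>B$ with probability at most $p/8$. If $\|a_u\|^2\le B$, then $|S_u|\le K$, and $\pi_{e,u}$ fails to be injective on $S_u$ with conditional probability at most $\gamma K^2=p/8$. The same bounds hold for $u'$. Hence, with probability at least $p/2$, we have $\|a_u\|_\infty\ge\eta/2$, both squared norms are at most $B$, and both maps are injective on their sets.

On such an edge, let $i$ index a largest entry of $a_u$ in magnitude, and let $j=\pi_{e,u}(i)$. Each side of \eqref{eq:W} has at most $\Delta$ terms, and at most one of them reaches $\eta/(8\Delta)$ in magnitude. The left side therefore has magnitude at least $3\eta/8$. It follows that some $i'\in\pi_{e,u'}^{-1}(j)$ has $|a_{u',i'}|\ge\eta/4$.

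Label each vertex $u$ independently and uniformly from $\{i:|a_{u,i}|\ge\eta/4\}$, and arbitrarily if this set is empty. On the edges just considered, both sets have at most $16B/\eta^2$ elements and contain a matching pair. The expected fraction of satisfied edges is thus at least $\zeta$. So an instance in which every labeling satisfies less than a $\zeta$ fraction yields the NO case.
\end{proof}

\end{document}
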